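# Nearly Tight Rank Bounds for Convexifying Splittings of the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how many consensus variables a splitting method needs before its penalty term makes the encoder update of the information bottleneck (IB) convex. We show that this number is governed by a strong data processing inequality for input distributions with matched moments. Near any one encoder, one moment per direction of negative curvature is enough. Globally, the answer is different. Suppose that the channel has $n$ inputs and that its $k$-th squared canonical correlation stays below the trade-off parameter by a fixed margin. We prove that $\exp(O(\sqrt{\log n\log 2k}))$ moments suffice for every such channel, and that the exponent is optimal up to a factor $O(\sqrt{\log\log n})$. For fixed large $k$, the worst case is therefore $\exp((\log n)^{1/2+o(1)})$. Without a margin, nearly $n^{1-2/k}$ moments can be necessary. These results extend the Ahlswede–Gács theorem from the maximal correlation to the higher canonical correlations.

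## I. Introduction

Splitting methods handle a non-convex information-theoretic objective by copying some linear statistics of the encoder into consensus variables and penalizing the disagreement. The penalty adds curvature only in the directions that these statistics detect. The choice of statistics therefore decides whether the encoder update can be made convex, and their number is the dimension of the dual variable.

### A. Information Bottleneck and Restricted Weak Convexity

For a Markov chain $Y\to X\to Z$ and $0<\gamma<1$, the IB problem [2] minimizes, over encoders $q=p_{z|x}$,
$$\mathcal L_{IB}=\gamma I(X;Z)-I(Y;Z)=\underbrace{(\gamma-1)H(Z)}_{F}+\underbrace{H(Z|Y)-\gamma H(Z|X)}_{G}.$$
The privacy funnel (PF) [3] minimizes $\beta I(Y;Z)-I(X;Z)$. Both problems are NP-hard [4].

Huang, El Gamal and El Gamal [1] analyze their first IB solver through *restricted weak convexity*: for a matrix $B$, the function $G(q)+\frac\omega2\|Bq\|^2$ should be convex for some $\omega$. Their Lemma 3 asserts this when $Bq$ is the marginal $p_z$. We will see that the assertion fails whenever the IB optimum is negative. The property is nevertheless useful, which raises a question: **how small can the rank of $B$ be?** In particular, is it controlled by the number of directions in which $G$ curves downward?

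### B. IB Solvers and Contraction Coefficients

Existing splitting solvers copy either $p_z$ alone [1], [6], or both $p_z$ and $p_{z|y}$ [1], [5]. Copying $p_{z|y}$ removes all negative curvature, but takes up to $\min\{|\mathcal X|,|\mathcal Y|\}$ independent statistics per label. We know of no better general bound. Objectives that become convex after fixing a few linear forms are a classical subject in global optimization [7].

The curvature of $G$ is described by the squared canonical correlations, or principal inertia components [9], of the channel $p(y|x)$. Curvature has been used to study IB phase transitions [10] and cardinality bounds [11]. Ahlswede and Gács [8] proved that the first of these correlations, maximized over inputs, is the contraction coefficient of relative entropy. Contraction has since been studied under cost constraints [12] and for inputs bounded away from zero [13]. Our constraint is different, since the two inputs must agree on statistics that we are free to design. For channels with bounded likelihood ratios, this reduces to known estimates of Gelfand widths [14], [15]. General channels turn out to behave differently.

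### C. Contributions

We reduce the rank problem exactly to a number $K_\gamma$ of matched moments (Theorem 1). We then compare $K_\gamma$ with $\lambda_k$, the largest $k$-th squared canonical correlation over all input distributions. The main results are Theorems 2 and 3.

**Table I. Summary of bounds on $K_\gamma+1$, for $n=|\mathcal X|$ and fixed $\gamma_0<\gamma$**

| Reference | Condition | Bound |
|---|---|---|
| Copying $p_{z\mid y}$ [1], [5] | none | at most the rank of the channel |
| Theorem 2 | $\lambda_k\le\gamma_0$ | always $\exp O(\sqrt{\log n\log 2k})$ |
| Theorem 3 | $\lambda_k\le\gamma_0$ | can be $\exp\Omega(\sqrt{\log n\log k/\log\log n})$ |
| Theorem 4 | $\lambda_k<\gamma$ | can be $n^{1-2/k-o(1)}$ |
| Proposition 1, from [14], [15] | bounded likelihood ratios | always $O(\log n)$ |

## II. Problem Formulation

All alphabets are finite, with $n=|\mathcal X|\ge2$ and $N_z=|\mathcal Z|\ge2$. The marginals of $X$ and $Y$ are positive, and logarithms are natural. Write $W(y|x)=p(y|x)$ and
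$$(Wv)(y)=\sum_xW(y|x)v(x),\qquad W_xg=\sum_yW(y|x)g(y).$$

### A. Convexifying Splittings

For $0<\varepsilon<1/N_z$, let $\Omega_\varepsilon$ be the set of encoders with all entries at least $\varepsilon$.

**Definition 1.** $G$ is *restricted weakly convex* w.r.t. $B$ on $\Omega_\varepsilon$ if $G(q)+\frac\omega2\|Bq\|^2$ is convex on $\Omega_\varepsilon$ for some $\omega$. The matrix $B$ is *convexifying* if this holds for every $\varepsilon$ and $Bq$ determines $p_z$.

As in [1], $\omega$ may depend on $\varepsilon$. The last requirement is present because $F$ is a function of $p_z$. We measure the rank of $B$ on the linear span of differences of encoders, which has dimension $(N_z-1)n$.

For $Q,v\in\mathbb R^{\mathcal X}$ with $Q>0$, define
$$\chi_Q(v)=\sum_x\frac{v(x)^2}{Q(x)},\qquad \Gamma_Q(v)=\sum_y\frac{(Wv)(y)^2}{(WQ)(y)}.$$
Use the coordinates $u_z(x)=p(x)p(z|x)$. The second derivative of $G$ in a direction $(v_z)$ with $\sum_zv_z=0$ is
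$$\sum_z\big[\gamma\chi_{u_z}(v_z)-\Gamma_{u_z}(v_z)\big].\tag{1}$$

Let $1=\lambda_0(Q)\ge\lambda_1(Q)\ge\cdots$ be the eigenvalues of $\Gamma_Q$ relative to $\chi_Q$, padded with zeros. The eigenvalue $\lambda_0$ belongs to $v=Q$. The others belong to $\mathbf 1^\perp$ and are the squared canonical correlations. Put $\lambda_k=\sup_{Q>0}\lambda_k(Q)$. The trace is $\sum_{x,y}Q(x)W(y|x)^2/(WQ)(y)$, so
$$\lambda_k\le\frac1k\Big(\sum_y\max_xW(y|x)-1\Big),\qquad k\ge1.\tag{2}$$

If $\lambda_k<\gamma$, then at any positive encoder, fixing $k$ statistics per label makes (1) positive definite. These statistics depend on the encoder.

### B. Contraction under Matched Moments

For a linear space $\mathcal H$ of functions on $\mathcal X$, set
$$\eta(\mathcal H)=\sup_{Q>0}\ \sup_{0\ne v\perp\mathcal H}\frac{\Gamma_Q(v)}{\chi_Q(v)},\qquad \eta_K=\inf\{\eta(\mathcal H):\mathbf 1\in\mathcal H,\ \dim\mathcal H\le K+1\},$$
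where an empty supremum is zero. By Lemma 1 in Appendix A, $\eta_K$ is the best constant obtainable in
$$D_{KL}(WP\|WQ)\le\eta\, D_{KL}(P\|Q)\quad\text{whenever }E_PT=E_QT$$
by choosing a statistic $T:\mathcal X\to\mathbb R^K$. Define
$$K_\gamma=\min\{K:\eta_K<\gamma\}.$$

The Ahlswede–Gács theorem reads $\eta_0=\lambda_1$. If $\mathcal H$ could be chosen after $Q$, the Courant–Fischer theorem would give $\lambda_{K+1}$ in place of $\eta_K$. Hence $\eta_K\ge\lambda_{K+1}$, and our problem is to find a converse.

## III. Main Results

We give the statements and the main ideas here. Complete proofs are in the appendices.

**Theorem 1.** *There is a convexifying matrix of rank at most $(N_z-1)(K_\gamma+1)$. If $\gamma\notin\{\eta_0,\dots,\eta_{n-1}\}$, every convexifying matrix has at least this rank.*

*Proof sketch.* For sufficiency, copy the moments $E[T(X)1\{Z=z\}]$ and $p_z$. For necessity, let one label become rare, so that its term dominates (1). See Appendix B. ∎

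The minimum rank thus depends on the source only through $W$. Our central result bounds it in terms of pointwise curvature, for any output alphabet.

**Theorem 2.** *There is an absolute constant $C$ such that, for every channel with $n$ inputs, every $k\ge1$ and every $0<\xi<1$,*
$$\eta_K\le\lambda_k+\xi\qquad\text{whenever}\qquad K\ge\exp\Big(C\sqrt{\xi^{-1}\log n\,\log(2k/\xi)}\Big).$$

*Proof sketch.* By duality, we need a small space that approximates each function $x\mapsto W_xg$, with error measured relative to $\sqrt{W_xg^2}$. The difficulty is that the approximation must vanish exactly where $W_xg^2$ does.

We first simulate all but a fraction of about $\lambda_k$ of the channel by a random map with few values. Next we run $N$ copies of this map and discard empirical frequencies below a threshold. This removes all probabilities of order $\delta$ at once when $N$ is of order $\log n/\log(1/\delta)$. The logarithm of the resulting dimension is of order $N\log 2k+\log(1/\delta)$. Balancing the two terms gives the bound. See Appendix C. ∎

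The square root of $\log n$ is necessary, even when $B$ need only work for one polynomially small $\varepsilon$.

**Theorem 3.** *For all $\gamma_0,\gamma\in(0,1)$ there is $c_0>0$ with the following property. For all integers $n,k$ with $2/\gamma_0\le k\le n^{c_0}$, there is a channel with $n$ inputs and $\lambda_k\le\gamma_0$ such that*
$$K_\gamma+1\ \ge\ \exp\Bigg(c_0\sqrt{\frac{\log n\,\log k}{\log(\log n/\log k)}}\Bigg).\tag{3}$$
*Moreover, let $X$ be uniform and $\varepsilon\le\min\{n^{-6},1/(4N_z)\}$. If $G$ is restricted weakly convex w.r.t. $B$ on $\Omega_\varepsilon$, then the rank of $B$ is at least the right side of (3).*

*Proof sketch.* The inputs form a net on a sphere. The output is a quantized Gaussian vector conditioned to lie in a half-space. Duality produces a low-rank matrix that is large on nearby inputs and nearly zero on almost antipodal inputs. Averaging it over $\rho$-correlated Gaussian vectors gives a holomorphic function of $\rho$, bounded in terms of the rank. The three-lines theorem then forces the rank to be large. See Appendix D. ∎

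The margin $\xi$ in Theorem 2 is also necessary.

**Theorem 4.** *Fix $k\ge3$ and $0<\gamma<1$. For all large $n$, there is a channel with $n$ inputs such that $\lambda_k<\gamma<\eta_K$ whenever $K+1<n^{1-2/k}/(80\log^2n)$.*

*Proof sketch.* The output is a random edge at the input vertex of a graph. The independence number controls $\lambda_k$, whereas the minrank controls $\eta_K$. These parameters are far apart for random graphs [16]. See Appendix E. ∎

## IV. Applications

### A. Splittings for Information Bottleneck

**Corollary 1.** *If $q\mapsto p_z$ is convexifying, then $\min\mathcal L_{IB}=0$, so a constant encoder is optimal.*

*Proof.* The necessity argument in Appendix B gives $\eta_0\le\gamma$. Applying Lemma 1 to $p_{x|z}$ and $p_x$ and averaging over $z$ gives $I(Y;Z)\le\gamma I(X;Z)$ for positive encoders. Continuity extends this to all encoders. ∎

Thus [1, Lemma 3] cannot hold as stated. Its proof, like that of [6, Lemma 2], bounds a change in $p(z|y)$ by a multiple of the change in $p(z)$, which may be zero. This affects the analysis of that solver, and does not show that the solver fails in practice.

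Theorem 2 restores the property. Suppose that $\lambda_k+\xi<\gamma$, and append the moments of Theorem 2 to $p_z$ as consensus variables. The function $F$ remains convex, and the encoder update is strongly convex on $\Omega_\varepsilon$ for every sufficiently large penalty coefficient. The statistics come from a greedy pass and random sampling. The same statistics serve every $p_x$, $N_z$ and $\varepsilon$, and every larger $\gamma$. We make no claim about the convergence rate of the resulting solver.

Far fewer statistics are needed when likelihood ratios are bounded.

**Proposition 1.** *If $W(y|x)\le\Lambda W(y|x')$ for all $x,x',y$, then $\eta_K=O(\Lambda K^{-1}\log(1+n/K))$ for $1\le K\le n$. There is a channel with $\Lambda=3$ and $\lambda_k\le1/(2k)$ for which $\eta_K=\Omega(\min\{1,K^{-1}\log(1+n/K)\})$ for $1\le K\le n-2$.*

*Proof.* See Appendix F. ∎

### B. Splittings for Privacy Funnel

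No comparable reduction is possible for PF.

**Proposition 2.** *Let $W$ be positive. If the PF Lagrangian is restricted weakly convex w.r.t. $B$ on every $\Omega_\varepsilon$, then $B$ has full rank $(N_z-1)n$.*

*Proof.* Suppose that a direction in $\ker B$ has $v_z(x)\ne0$. Let $u_z(x)\to0$ while all other entries stay bounded away from zero. The second derivatives of $H(Z)$ and $H(Z|Y)$ stay bounded. That of $H(Z|X)$ is at most $-v_z(x)^2/u_z(x)$, which tends to $-\infty$. This contradicts convexity along $\ker B$. ∎

## V. Evaluation

We evaluate the criterion on the synthetic source of [1], in which $X$ is uniform and
$$W=\begin{bmatrix}0.90&0.08&0.40\\0.025&0.82&0.05\\0.075&0.10&0.55\end{bmatrix}.$$
At uniform $Q$, the trace and determinant give $\lambda_1(Q)+\lambda_2(Q)\approx0.9011$ and $\lambda_1(Q)\lambda_2(Q)\approx0.1587$. Hence $\lambda_1(Q)\approx0.661$ and $\lambda_2(Q)\approx0.240$.

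The convergence experiments in [1] use $\gamma=0.2$, which is below both values. By (1), at the uniform encoder $G$ has strictly negative curvature in *every* direction that preserves $p_z$. No penalty on $p_z$ can make it convex, for any $\varepsilon<1/N_z$. Here $K_\gamma=2$, so a convexifying matrix must determine the whole encoder. The savings in Theorem 2 concern large alphabets.

## VI. Conclusions

The number of consensus variables needed to convexify the IB is determined by contraction under matched moments. When the number of directions of negative or nearly negative curvature is bounded, the worst case is smaller than every power of $n$ and larger than every power of $\log n$. The exponents in Theorems 2 and 3 still differ by a factor $O(\sqrt{\log\log n})$, and we have not closed this gap. The sharp dependence on the margin $\xi$ also remains open.

## Appendix A. Preliminaries

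Completing the square and applying the Cauchy–Schwarz inequality give
$$\Gamma_Q(v)=\max_g\sum_x\big[2v(x)W_xg-Q(x)W_xg^2\big]=\max_{g\ne0}\frac{\big(\sum_xv(x)W_xg\big)^2}{\sum_xQ(x)W_xg^2}.\tag{4}$$

**Lemma 1.** *If $\mathbf 1\in\mathcal H$, then $\eta(\mathcal H)$ is the supremum of $D_{KL}(WP\|WQ)/D_{KL}(P\|Q)$ over distinct positive distributions with $P-Q\perp\mathcal H$.*

*Proof.* The standard argument for the unconstrained case applies. With $v=P-Q$, Taylor's formula gives
$$D_{KL}(P\|Q)=\int_0^1(1-t)\chi_{Q+tv}(v)\,dt.$$
The output divergence is given by the same formula with $\Gamma$ in place of $\chi$. So the ratio is at most $\eta(\mathcal H)$. For the reverse inequality, take $P=Q+tv$ and let $t\to0$. ∎

**Lemma 2 (Duality).** *Let $\mathcal H$ be any linear space of functions on $\mathcal X$.*

*(a) Suppose that for every $g$ there is $h\in\mathcal H$ with $|W_xg-h(x)|^2\le\eta W_xg^2$ for all $x$. Then $\eta(\mathcal H)\le\eta$.*

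*(b) Let $0\le\kappa\le1$. Suppose that $\Gamma_Q(v)\le\eta\chi_Q(v)$ for all $v\perp\mathcal H$ and all $Q>0$ with $\min Q\ge\frac\kappa2\max Q$. Then for every $U\subseteq\mathcal Y$ there is $h\in\mathcal H$ with*
$$|W(U|x)-h(x)|^2\le\eta\,\big(W(U|x)+\kappa n\big)\quad\text{for all }x.$$

*Proof.* (a) For $v\perp\mathcal H$,
$$\Big(\sum_xv(x)W_xg\Big)^2=\Big(\sum_xv(x)\big(W_xg-h(x)\big)\Big)^2\le\eta\,\chi_Q(v)\sum_xQ(x)W_xg^2.$$
Now apply (4).

(b) First let $\kappa>0$. Put $a(x)=W(U|x)$, $\sigma=\sqrt{a+\kappa n}$ and $\|v\|_\sigma=\sum_x|v(x)|\sigma(x)$. Given $0\ne v\perp\mathcal H$, take $t=|v|/\sigma$ and $Q=t+\kappa\|t\|_1\mathbf 1$. This $Q$ is admissible, and both $\chi_Q(v)$ and $\langle Q,a\rangle$ are at most $\|v\|_\sigma$. Taking $g=1_U$ in (4) gives $|\langle v,a\rangle|\le\sqrt\eta\,\|v\|_\sigma$.

By the Hahn–Banach theorem, this functional on $\mathcal H^\perp$ is represented by a vector $e$ with $|e|\le\sqrt\eta\,\sigma$. Then $h=a-e$ belongs to $\mathcal H$. For $\kappa=0$, take a limit point of these functions as $\kappa\downarrow0$. ∎

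## Appendix B. Proof of Theorem 1

Choose $\mathcal H\ni\mathbf 1$ with $\eta(\mathcal H)<\gamma$ and basis $T_0,\dots,T_{K_\gamma}$. Let $B$ record all the numbers $\langle T_j,u_z\rangle$. Its rank is $(N_z-1)(K_\gamma+1)$.

On $\ker B$, the form (1) is at least $(\gamma-\eta(\mathcal H))\sum_z\chi_{u_z}(v_z)$, so it is positive definite. Consider the pairs consisting of an encoder in $\Omega_\varepsilon$ and a unit direction at which (1) is nonpositive. They form a compact set, on which (1) is bounded and $\|Bv\|$ is bounded away from zero. For large $\omega$, the Hessian of $G+\frac\omega2\|B\cdot\|^2$ is therefore positive definite throughout $\Omega_\varepsilon$.

Conversely, let $B$ be convexifying. Let $V$ be its kernel in the space of directions, and let $V_z$ be the projection of $V$ on component $z$. Since $B$ determines $p_z$, we have $V_z\perp\mathbf 1$. The form (1) is nonnegative on $V$ at every positive encoder.

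Fix $Q>0$. Take $u_z=sQ$ and $u_{z'}=(p_x-sQ)/(N_z-1)$ for $z'\ne z$. Multiplying (1) by $s$ and letting $s\downarrow0$ gives $\Gamma_Q\le\gamma\chi_Q$ on $V_z$. Hence $\eta(V_z^\perp)\le\gamma$.

If $\gamma$ is none of the $\eta_j$, it follows that $\dim V_z\le n-K_\gamma-1$. A direction is determined by $N_z-1$ of its components, so $\dim V\le(N_z-1)(n-K_\gamma-1)$. This is the required rank bound. ∎

## Appendix C. Proof of Theorem 2

The proof uses four familiar devices: Feinstein's greedy selection [17], channel simulation by rejection sampling [18], a perceptron covering bound [19], and subsampling of shared randomness [20].

Since $\eta_K\le1$, we may assume that $\lambda_k+\xi<1$. Set
$$\tau=\xi/69,\qquad\theta=\lambda_k+4\tau,\qquad J=\lceil3k^2/\tau^2\rceil,\qquad M=\lceil J/\tau\rceil.$$

**Lemma 3.** *There is a measure $\mu$ on $\mathcal Y$ of total mass $|\mu|\le J$ such that $\sum_y(W(y|x)-\mu(y))_+\le\theta$ for all $x$.*

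*Proof.* Start from $\mu=0$. While some $x$ violates the inequality, replace $\mu$ by $\max\{\mu,W(\cdot|x)\}$. Each step adds mass greater than $\theta$ and at most $1$. It suffices to show that $J$ steps are impossible.

Suppose that $x_1,\dots,x_J$ have been selected. They are distinct. Partition $\mathcal Y$ into sets $E_i$ such that $\mu=W(\cdot|x_i)$ on $E_i$, and put $a_{ij}=W(E_j|x_i)$. Then $\sum_ia_{ii}>\theta J$. So the number $J'$ of indices with $a_{ii}\ge\theta-\tau$ satisfies $J'>\tau J\ge1+k(k+1)/\tau$.

For a uniformly random set $S$ of $k+1$ of these indices,
$$E\sum_{i\ne j\in S}a_{ij}\le\frac{k(k+1)}{J'-1}\le\tau.$$
Fix a set $S$ for which the sum is at most $\tau$, and identify it with the corresponding inputs.

Let $Q=1_S+s\mathbf 1$ with $0<s<\tau/n$. For $v$ supported on $S$, use $g=\sum_{j\in S}v_j1_{E_j}$ in (4). Since $2v_iv_j-v_j^2\ge-2\|v\|^2$ for $i\ne j$,
$$\Gamma_Q(v)\ge\sum_{i,j\in S}a_{ij}(2v_iv_j-v_j^2)-sn\|v\|^2\ge(\theta-3\tau-sn)\|v\|^2.$$
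Also $\chi_Q(v)\le\|v\|^2$. These vectors form a space of dimension $k+1$, so $\lambda_k(Q)\ge\lambda_k+\tau-sn>\lambda_k$. This is a contradiction. ∎

**Lemma 4.** *There is a random map $\phi:\mathcal X\to\mathcal Y\cup\{\bot\}$, taking at most $M+1$ values in each realization, such that $W'(y|x):=P(\phi(x)=y)$ satisfies*
$$W'(y|x)\le\min\{W(y|x),\mu(y)\},\qquad 1-W'(\mathcal Y|x)\le\lambda_k+5\tau.$$

*Proof.* Since $\theta<1$, we have $\mu\ne0$. Independently draw $y_1,\dots,y_M$ from $\mu/|\mu|$ and $t_1,\dots,t_M$ uniformly from $[0,1]$. Let $\phi(x)$ be the first $y_i$ with $t_i\mu(y_i)<W(y_i|x)$, or $\bot$ if there is none. Then independently replace $\phi(x)$ by $\bot$ with probability $1-\alpha_x$, where $\alpha_x=\sum_y\min\{W(y|x),\mu(y)\}\ge1-\theta$. This gives
$$W'(y|x)=\min\{W(y|x),\mu(y)\}\,\big[1-(1-\alpha_x/|\mu|)^M\big].$$
The missing mass is at most $\theta+\alpha_xe^{-\alpha_xM/J}\le\theta+J/M\le\theta+\tau$. ∎

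**Lemma 5.** *For every $\delta>0$ there is a family $\mathcal U$ of subsets of $\mathcal Y$, with $\log|\mathcal U|\le4J\delta^{-2}\log(2n+1)$, such that every $U\subseteq\mathcal Y$ has a representative $U_0\in\mathcal U$ with $\max_x|W'(U|x)-W'(U_0|x)|\le\delta$.*

*Proof.* In $L^2(\mu)$, the functions $w_x=W'(\cdot|x)/\mu$ have norm at most $1$. Also $\|1_U\|^2\le J$ and $W'(U|x)=\langle w_x,1_U\rangle$.

Start from $g=0$. While $|\langle w_x,1_U-g\rangle|>\delta/2$ for some $x$, add $\pm\frac\delta2w_x$ to $g$, with the sign of this inner product. Each step lowers $\|1_U-g\|^2$ by at least $\delta^2/4$. There are therefore at most $(2n+1)^{4J/\delta^2}$ possible final functions. Two sets with the same final function satisfy the required inequality, so we keep one set for each function that occurs. ∎

The next lemma produces the exact zeros. For $s>0$, put
$$\delta=\frac{\tau e^{-s}}{2e},\qquad N=\Big\lceil\frac{\log(n/\tau)}{\tau s}\Big\rceil,\qquad L=\big\lceil\delta^{-2}\log(2n|\mathcal U|)\big\rceil.$$

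**Lemma 6.** *There is a space $\mathcal H\ni\mathbf 1$ of dimension at most $L(M+1)^N$ such that every $U\subseteq\mathcal Y$ has $h_U\in\mathcal H$ with*
$$|h_U(x)-W'(U|x)|\le\min\{4\tau,\ 2W'(U|x)\}\quad\text{for all }x.\tag{5}$$

*Proof.* Take independent copies $\phi_{l,j}$ of $\phi$, for $l\le L$ and $j\le N$. Let $\mathcal H_l$ consist of all functions of the tuple $(\phi_{l,1}(x),\dots,\phi_{l,N}(x))$. Then $\mathcal H=\sum_l\mathcal H_l$ contains the constants and satisfies the dimension bound.

Fix $U_0\in\mathcal U$, and write
$$a_0(x)=W'(U_0|x),\qquad S_l(x)=\frac1N\#\{j:\phi_{l,j}(x)\in U_0\}.$$
Call $l$ *clean* if $S_l(x)\le\tau$ for every $x$ with $a_0(x)\le2\delta$. By the Chernoff and union bounds, $l$ fails to be clean with probability at most $n(2e\delta/\tau)^{\tau N}\le\tau$. Define
$$h(x)=\frac1L\sum_{l\text{ clean}}\big(S_l(x)-\tau\big)_+.$$
Cleanness does not depend on the argument $x$, so $h\in\mathcal H$. Moreover, $h\ge0$, and $h(x)=0$ whenever $a_0(x)\le2\delta$.

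For each $x$, the value $h(x)$ is an average of $L$ independent variables in $[0,1]$, with mean in $[a_0(x)-2\tau,\,a_0(x)]$. By Hoeffding's inequality, it deviates from its mean by more than $\delta$ with probability at most $2e^{-2L\delta^2}$. A union bound shows that, with probability at least $1/2$,
$$a_0(x)-2\tau-\delta\le h(x)\le a_0(x)+\delta$$
for all $x$ and all $U_0\in\mathcal U$. Fix such a realization.

Given $U$, let $h_U$ be the function constructed for its representative, and put $a=W'(U|x)$. If $a\le\delta$, then $h_U(x)=0$, so the error is $a\le\tau$. If $a>\delta$, then $0\le h_U(x)\le a+2\delta\le3a$ and $|h_U(x)-a|\le2\tau+2\delta\le4\tau$. In both cases (5) holds. ∎

*Completion of the proof.* For any $g:\mathcal Y\to\mathbb R$, set
$$h=\int_0^\infty\big(h_{\{g>t\}}-h_{\{g<-t\}}\big)\,dt.$$
Since $h_\emptyset=0$, this is a finite linear combination of elements of $\mathcal H$. By (5) and Markov's inequality,
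$$|W'_xg-h(x)|\le\int_0^\infty\min\Big\{8\tau,\frac{2W'_xg^2}{t^2}\Big\}\,dt=8\sqrt{\tau W'_xg^2}.$$

The kernel $W''=W-W'$ is nonnegative, and $W''(\mathcal Y|x)\le\lambda_k+5\tau$. Two applications of the Cauchy–Schwarz inequality give
$$|W_xg-h(x)|\le\sqrt{64\tau W'_xg^2}+\sqrt{(\lambda_k+5\tau)W''_xg^2}\le\sqrt{(\lambda_k+69\tau)W_xg^2}.$$
By Lemma 2(a), $\eta(\mathcal H)\le\lambda_k+\xi$.

Finally, put $\ell=\log(2k/\xi)$ and choose $s=\sqrt{\xi^{-1}\ell\log n}$. If $s\ge\log n$, the theorem follows from $\eta_{n-1}=0$. Otherwise $\ell\le s\le\log n$. The quantities $\log J$, $\log(M+1)$ and $\log(1/\tau)$ are all $O(\ell)$. Therefore
$$\log\dim\mathcal H\le\log L+N\log(M+1)=O\Big(s+\ell+\log\log(2n+1)+\frac{\ell\log n}{\xi s}\Big)=O(s).\qquad∎$$

## Appendix D. Proof of Theorem 3

The geometry of almost antipodal points is that of the coloring examples in [21]. The use of the trace norm to pass to a function of one variable follows an idea of Razborov [22].

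**Lemma 7.** *For all $t,\zeta\in(0,1]$ there are $c_1,C_1>0$ with the following property. Let $0<r\le t$, and let $\mathcal X$ be a finite $r/4$-net of the unit sphere in $\mathbb R^d$. Suppose that $h:\mathcal X^2\to[-3,3]$ satisfies*
$$h(x,x')\ge\zeta\ \text{ if }\|x-x'\|\le t,\qquad |h(x,x')|\le e^{-d}\ \text{ if }\|x+x'\|\le r.$$
*Then the rank $R$ of $h$ satisfies $\log R\ge c_1r^2d-C_1$.*

*Proof.* Since $R\ge1$, by enlarging $C_1$ we may assume that $8e^{-d/4}\le\zeta/2$. Let $\Xi,\Xi'$ be standard Gaussian vectors with correlation $\rho$. Let $\pi(\Xi)$ be the net point nearest to $\Xi/\|\Xi\|$, with ties broken in a fixed order. Define
$$f(\rho)=E\,h(\pi(\Xi),\pi(\Xi')).$$

On Gaussian $L^2$, the kernel $h(\pi(\cdot),\pi(\cdot))$ has rank at most $R$ and Hilbert–Schmidt norm at most $3$. It is therefore a sum $\sum_i\sigma_i\,a_i\otimes b_i$, with unit vectors $a_i,b_i$ and $\sum_i|\sigma_i|\le3\sqrt R$. In the Hermite basis,
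$$E[a_i(\Xi)b_i(\Xi')]=\sum_\alpha\rho^{|\alpha|}\hat a_i(\alpha)\hat b_i(\alpha).$$
Thus $f$ extends holomorphically to the unit disc and continuously to its closure, with $|f|\le3\sqrt R$.

By the chi-square tail bounds, outside an event of probability at most $2e^{-d/4}$ we have $\|\Xi\|\ge\sqrt d/2$ and $\|\Xi-\Xi'\|\le2\sqrt{2(1-\rho)d}$. In that case
$$\|\pi(\Xi)-\pi(\Xi')\|\le\frac{2\|\Xi-\Xi'\|}{\|\Xi\|}+\frac r2\le8\sqrt{2(1-\rho)}+\frac r2.$$
The same estimate holds for $\|\pi(\Xi)+\pi(\Xi')\|$ with $1+\rho$ in place of $1-\rho$. With $\rho_0=1-t^2/512$, we conclude that
$$f(\rho_0)\ge\zeta/2,\qquad |f(\rho)|\le7e^{-d/4}\quad\text{for }-1\le\rho\le-1+r^2/512.\tag{6}$$

On the strip $0\le\operatorname{Re}z\le\pi/2$, define
$$w(z)=1024\,r^{-2}\sin z,\qquad \rho(z)=\frac{1-w(z)}{1+w(z)}.$$
Since $\operatorname{Re}w>0$ in the open strip, $\rho(z)$ maps the open strip into the disc, and its closure into the closed disc. On the right edge, $w$ is real and at least $1024r^{-2}$, so the second bound in (6) applies.

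The value $\rho_0$ is attained at a real point $z_0$ of the strip with $w(z_0)\ge t^2/1024$. Hence $\vartheta:=2z_0/\pi\ge2^{-21}t^2r^2$. Hadamard's three-lines theorem gives
$$\zeta/2\le(3\sqrt R)^{1-\vartheta}(7e^{-d/4})^\vartheta\le7\sqrt R\,e^{-\vartheta d/4}.$$
Taking logarithms proves the lemma. ∎

*The channel.* Put $\eta=(1+\gamma)/2$ and $\zeta=(1-\sqrt\eta)/4$. Let $\bar\Phi$ be the standard Gaussian tail, and define $b$ by
$$\bar\Phi(b)=\frac1{1+\gamma_0k}\le\frac13.$$
Then $b>0.4$. Since $b^2/\log k\to2$, we also have $b^2\ge c_2\log k$ for some $c_2=c_2(\gamma_0)>0$. Choose $t\in(0,1]$, depending only on $\gamma$, with $\exp(-0.4^2/(8t^2))\le\zeta$.

Let $\nu=\log n/\log k$. By taking $c_0$ small, we may assume that $\nu$, and hence $n$, exceeds any constant depending on $\gamma_0$ and $\gamma$. Set
$$r=(\nu^{-1}\log\nu)^{1/4}\le t,\qquad d=\Big\lfloor\frac{\log n}{\log(12/r)}\Big\rfloor.$$
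Then $\log n/(2\log\nu)\le d\le\log n$. The unit sphere in $\mathbb R^d$ has an $r/4$-net with at most $(12/r)^d\le n$ points. Enlarge it to a set $\mathcal X$ of exactly $n$ points.

For a standard Gaussian vector $\Xi$, consider the events
$$A_x=\{\langle x,\Xi\rangle>b\},\qquad U_x=\{\langle x,\Xi\rangle>0\},\qquad x\in\mathcal X.$$
On input $x$, the channel draws $\Xi$ conditioned on $A_x$ and reports which of these $2n$ events occur. We regard the events as subsets of the finite output alphabet. Every $W(\cdot|x)$ is at most $1/\bar\Phi(b)$ times the unconditioned law of the report. By (2), $\lambda_k\le\gamma_0$.

Decompose $\langle x,\Xi\rangle$ into its component along $x'$ and an independent Gaussian variable. If $\|x\pm x'\|\le s\le1$, then $|\langle x,x'\rangle|\ge1/2$, and the independent part has variance at most $s^2$. Consequently,
$$W(U_x|x')\ge1-\zeta\ \text{ if }\|x-x'\|\le t,\qquad W(U_x|x')\le\delta:=e^{-b^2/(8r^2)}\ \text{ if }\|x+x'\|\le r.\tag{7}$$

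*From $B$ to a space of functions.* Let $B$ be as in the second assertion of the theorem. Put
$$V=\{v:B(v,-v,0,\dots,0)=0\},\qquad\mathcal H=V^\perp,\qquad R=\dim\mathcal H\le\operatorname{rank}B.$$
Let $\kappa=n^{-5}$ and $s=(1-\gamma)/4$. Given $Q>0$ with $\min Q\ge\frac\kappa2\max Q$, consider the encoder with $p(1|x)=sQ(x)/\max Q$ and $p(z|x)=1/(4N_z)$ for $z\ge3$. It lies in $\Omega_\varepsilon$, with $p(1|x)>\varepsilon$ and $p(2|x)\ge1/2$. In particular, $\chi_{u_2}\le2s\chi_{u_1}$.

For $v\in V$, the form (1) is nonnegative in the direction $(v,-v,0,\dots,0)$. Since $u_1$ is proportional to $Q$, this gives $\Gamma_Q(v)\le\gamma(1+2s)\chi_Q(v)\le\eta\chi_Q(v)$. Thus Lemma 2(b) applies to $\mathcal H$.

*The low-rank matrix.* Suppose first that $R\delta\le\zeta$. Fix $x$, and consider the evaluation functionals on $\mathcal H$ at the points of $\mathcal N_x=\{x':\|x+x'\|\le r\}$. Among them, choose a basis of their span with maximal volume, at points $x_1,\dots,x_j$, where $j\le R$. By Cramer's rule, every evaluation on $\mathcal N_x$ is a combination of these with coefficients in $[-1,1]$.

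Let $U'_x=U_x\setminus\bigcup_iA_{x_i}$. Then $W(U'_x|x_i)=0$ for each $i$. For every $x'$, (7) gives
$$W(U_x\cap A_{x_i}|x')\le\frac{P(U_x\cap A_{x_i})}{\bar\Phi(b)}=W(U_x|x_i)\le\delta.$$
Hence $W(U'_x|x')\ge W(U_x|x')-\zeta$.

Let $h(x,\cdot)\in\mathcal H$ be the function that Lemma 2(b) gives for $U'_x$. It is bounded in absolute value by $3$. It satisfies $|h(x,x_i)|\le n^{-2}$, so on $\mathcal N_x$ its absolute value is at most $Rn^{-2}\le1/n\le e^{-d}$. If $\|x-x'\|\le t$, then
$$h(x,x')\ge1-2\zeta-\sqrt\eta-n^{-2}\ge\zeta.$$
All rows of $h$ lie in $\mathcal H$, so Lemma 7 gives $\log R\ge c_1r^2d-C_1$.

*Conclusion.* Including the case $R\delta>\zeta$, we have proved
$$\log R\ge\min\Big\{\frac{b^2}{8r^2}-\log\frac1\zeta,\ \ c_1r^2d-C_1\Big\}.$$
Write $S=\sqrt{\log n\log k/\log\nu}$. Then $b^2/r^2\ge c_2S$ and $r^2d\ge S/2$. Since $S\ge\sqrt{\nu/\log\nu}$ is large, the additive constants can be absorbed. This proves the second assertion. Applying it to the matrix of Theorem 1 with $N_z=2$ gives (3). ∎

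## Appendix E. Proof of Theorem 4

The real *minrank* of a graph is the least rank of a real matrix with nonzero diagonal that vanishes at all pairs of distinct nonadjacent vertices. By [16, Theorem 1.2], for $1/n\le p\le1$, the random graph with edge probability $p$ has minrank at least $n\log(1/p)/(80\log n)$ with probability tending to one.

Take $1-p=n^{-2/k}/\log n$. The expected number of independent sets of size $k+1$ is at most $n^{k+1}(1-p)^{k(k+1)/2}$, which tends to zero. So for large $n$ there is a graph with independence number at most $k$ and minrank at least $R_0=n^{1-2/k}/(80\log^2n)$.

Let the inputs be its vertices. On input $x$, the channel outputs each edge at $x$ with probability $1/n$, and otherwise outputs $x$ itself. With $f=v/Q$, direct computation gives
$$\chi_Q(v)-\Gamma_Q(v)=\frac1n\sum_{\text{edges }xx'}\frac{Q(x)Q(x')}{Q(x)+Q(x')}\big(f(x)-f(x')\big)^2.$$

Build a maximal independent set $I$ greedily, in decreasing order of $Q$. Then $|I|\le k$, and every $x\notin I$ has a neighbor $x'\in I$ with $Q(x')\ge Q(x)$. If $v$ vanishes on $I$, these edges alone contribute at least $\chi_Q(v)/(2n)$. Hence $\lambda_k\le1-1/(2n)$.

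Now suppose that $\eta(\mathcal H)<1$. Apply Lemma 2(b) with $\kappa=0$ to the support of $W(\cdot|x)$. This gives a function in $\mathcal H$ that is nonzero at $x$ and zero at every other vertex not adjacent to $x$. Therefore $\dim\mathcal H\ge R_0$, and so $\eta_K=1$ whenever $K+1<R_0$.

Finally, erase the output with probability $1-\alpha$. On $\mathbf 1^\perp$ this multiplies $\Gamma_Q$ by $\alpha$, so it multiplies both $\lambda_k$ and $\eta_K$ by $\alpha$. Any $\alpha\in(\gamma,1)$ with $\alpha(1-1/(2n))<\gamma$ gives the theorem. ∎

## Appendix F. Proof of Proposition 1

We use two known estimates, in which the implied constants are absolute.

- Carl and Pajor [14]: for a linear map $A$ from $\ell_1^n$ to a Hilbert space and $1\le K\le n$, there is a subspace of codimension at most $K$ on which $\|Av\|^2\le O(K^{-1}\log(1+n/K))\,\|A\|^2\|v\|_1^2$.
- Garnaev and Gluskin [15]: for $1\le m<n$, every subspace of $\mathbb R^n$ of codimension at most $m$ contains $v\ne0$ with $\|v\|_2^2\ge\Omega(\min\{1,m^{-1}\log(1+n/m)\})\,\|v\|_1^2$.

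Normalize $Q$ to be a distribution, so that $\inf_Q\chi_Q(v)=\|v\|_1^2$.

For the upper bound, put $\mu(y)=\min_xW(y|x)$ and $Av=Wv/\sqrt\mu$. Then $\Gamma_Q(v)\le\|Av\|_2^2$ and $\|A\|^2\le\Lambda$. Apply the first estimate, and add the constraint $v\perp\mathbf 1$.

For the lower bound, take $\mathcal Y=\{\pm1\}^n$ and $W(y|x)=2^{-n}(1+y_x/2)$. Then $\Lambda=3$, and (2) gives $\lambda_k\le1/(2k)$. Since $WQ\le\frac32\,2^{-n}$, we have $\Gamma_Q(v)\ge\|v\|_2^2/6$ for $v\perp\mathbf 1$. Apply the second estimate with $m=K+1$. ∎
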